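\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The minimal penalty for estimating the architecture of a
multilayer perceptron with heavy-tailed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of hidden units of a one-hidden-layer $\tanh$ perceptron, with
bounded weights and Gaussian noise, is estimated by penalized likelihood. We
show that the tails of the input govern the penalty that is needed. If the
input density on $\R^d$, $d\ge2$, decays like $|x|^{-d-\alpha}$, the
log-likelihood ratio produced by $r$ redundant units is
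$\big(\frac{d-1}{\alpha+1}\lfloor r/L\rfloor+o_P(1)\big)\log n$, where
$L=\lceil(\alpha+3)/2\rceil$. This gives the exact minimal penalty for every
$\alpha>0$. For an arbitrary input density with a moment of order $p\ge2$, a
penalty of $\kappa\log n$ per unit is strongly consistent when
$\kappa>\frac{d-1}{p+1}$, and this constant is optimal within a factor two. In
particular, two moments suffice for the BIC.

\medskip\noindent\textbf{R\'esum\'e.}
Nous calculons la p\'enalit\'e minimale qui permet de retrouver le nombre
d'unit\'es cach\'ees d'un perceptron \`a poids born\'es lorsque la densit\'e des
entr\'ees d\'ecro\^it polynomialement. Sous une simple hypoth\`ese de moment,
nous la d\'eterminons \`a un facteur deux pr\`es. Deux moments suffisent \`a la
consistance forte du BIC.
\end{abstract}

\section{Introduction}

We ask how strongly the likelihood of a multilayer perceptron (MLP) must be
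penalized for the true number of hidden units to be recovered. For unbounded
weights, Fukumizu \cite{F03} proved that two redundant units make the
log-likelihood ratio grow at least like $\log n$, and Hagiwara and Fukumizu
\cite{HF} related this growth to the size of the weights. For bounded weights,
Rynkiewicz \cite[Th\'eor\`eme 2.1]{R08} stated that every $o(n)$ penalty with
diverging increments is consistent in probability, provided that the input has
six moments. The underlying Donsker property is also used in \cite{R12,R16},
where the noise need not be Gaussian; \cite{R16} assumes four moments and
nonnegative output weights. For location mixtures, Gassiat and van Handel
\cite{GvH} showed that the minimal strongly consistent penalty has order
$\log\log n$. Mendes \cite{Me} recently treated dependent data and a growing
list of regression models, and left the MLP open.

We show that for the MLP the penalty has to depend on the law of the input,
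even though the weights are bounded. For inputs with polynomial tails we
compute the minimal penalty, constant included, with no restriction on the tail
index. For arbitrary input densities we reduce the six moments required for
the BIC in \cite{R08} to two, obtain almost sure convergence, and locate the
minimal penalty within a factor two. Our results also correct \cite{R08}: under
its hypotheses, penalties of order $o(\log n)$ can be inconsistent.

Here is the model. The transfer function is $\phi=\tanh$. For $x\in\R^d$ and
$u=(b,w)\in\R\times\R^d$, write $\bar x=(1,x)$ and
$\psi_u(x)=\phi(u\cdot\bar x)$. An MLP with $k$ hidden units is a function
\[
F_\theta=\beta+\sum_{j=1}^k a_j\psi_{u_j},\qquad
\theta=(\beta,a_1,\dots,a_k,u_1,\dots,u_k)\in\Theta_k:=[-A,A]^{k+1}\times U^k .
\]
As in \cite{R08}, the set $U\subset\R^{d+1}$ is compact and stays away from
$w=0$: we have $|u|\le B$ and $|w|\ge\eta>0$ on $U$.

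An example explains the role of the tails. Take orthogonal unit vectors $e,e'$,
a slope $\lambda>0$ and a large $R$. With $m+1$ redundant units one can form
the finite difference
\begin{equation}\label{diff}
h_e(x)=\sum_{j=0}^m(-1)^{m-j}\binom mj\,
\phi\Big(b+\lambda\,e\cdot x+j\,\frac{e'\cdot x}{R}\Big).
\end{equation}
For $|x|\le R$, this function is of size $(|x|/R)^m$ in a slab around
$e^\perp$ and is negligible elsewhere. If the input density decays like
$|x|^{-d-\alpha}$, the part of the slab at distance about $s$ has probability
$s^{-\alpha-1}$. So when $2m>\alpha+1$, the $L^2$ norm of $h_e$ comes from
inputs at distance about $R$. There the slabs are thin, and the likelihood can
choose among roughly $R^{d-1}$ nearly orthogonal functions. The main task will
be to prove that the redundant units can do no better.

The observations $(X_i,Y_i)$ are i.i.d., with
$Y_i=F_{\theta^0}(X_i)+\varepsilon_i$. The input has law $Q$ and density $q$.
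The noise is $\mathcal N(0,\sigma^2)$, independent of the input, and $\sigma$
is known. The true parameter $\theta^0=(\beta^0,(a_i^0),(u_i^0))$ belongs to
$\Theta_{k^0}$, where $1\le k^0\le M$ and $M$ is fixed.

\section{Identification of the architecture of the MLP}

Let $l_n$ be the log-likelihood and
$\Lambda_n(k)=\max_{\Theta_k}l_n-l_n(\theta^0)$. The estimator $\hat k$
maximizes $\Lambda_n(k)-\pen_n(k)$ over $1\le k\le M$. We use the following
hypotheses, of which H-2 and H-3 are alternatives.
\begin{description}
\item[H-1:] $U\cap(-U)=\emptyset$ (for instance, all biases are positive). The
parameter $\theta^0$ is interior to $\Theta_{k^0}$, the $a_i^0$ are nonzero,
and the $u_i^0$ are distinct.
\item[H-2:] $d\ge2$, and $q(x)\sim\omega(x/|x|)\,|x|^{-d-\alpha}$ as
$|x|\to\infty$, for some $\alpha>0$ and some continuous positive function
$\omega$ on the unit sphere.
\item[H-3:] $\E|X|^p<\infty$ for some $p\ge2$.
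\item[H-4:] $\pen_n(k)=o(n)$ for every $k$.
\end{description}

\begin{theorem}\label{exact}
Assume H-1, H-2 and H-4, and put
\[
L=\Big\lceil\frac{\alpha+3}{2}\Big\rceil,\qquad
\gamma(k)=\frac{d-1}{\alpha+1}\Big\lfloor\frac{k-k^0}{L}\Big\rfloor .
\]
For every $k\ge k^0$, we have $\Lambda_n(k)/\log n\to\gamma(k)$ in probability
and $\limsup_n\Lambda_n(k)/\log n\le\gamma(k)$ almost surely. If
\begin{equation}\label{pen}
\liminf_{n\to\infty}\frac{\pen_n(k)-\pen_n(k^0)}{\log n}>\gamma(k)
\qquad\text{for all }k^0<k\le M,
\end{equation}
then $\hat k\to k^0$ almost surely. If, for one such $k$, the upper limit of
this ratio is smaller than $\gamma(k)$, then $\Pp(\hat k=k^0)\to0$.
\end{theorem}

For $\pen_n(k)=\kappa k\log n$ and $M\ge k^0+L$, the critical constant is thus
\[
\kappa^*=\frac{d-1}{(\alpha+1)\lceil(\alpha+3)/2\rceil}.
\]

\begin{theorem}\label{moment}
Assume H-1 and H-4.
\begin{enumerate}
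\item[(i)] Under H-3, put $\gamma(k)=\frac{d-1}{p+1}(k-k^0)$. Then
$\limsup_n\Lambda_n(k)/\log n\le\gamma(k)$ almost surely for every $k\ge k^0$,
and \eqref{pen} with this $\gamma$ implies $\hat k\to k^0$ almost surely.
\item[(ii)] Let $d\ge2$, $p\ge2$ and $\kappa<\frac{d-1}{2(p+1)}$. There are an
integer $M$ and a positive density satisfying H-3 for which the penalty
$\kappa k\log n$ gives $\liminf_n\Pp(\hat k=k^0)=0$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of the theorems.}
By rescaling $Y$ we take $\sigma=1$. Let $\|\cdot\|$ be the norm of $L^2(Q)$ and
$g_\theta=F_\theta-F_{\theta^0}$. The functions $g_\theta$ are uniformly
bounded, and
\[
l_n(\theta)-l_n(\theta^0)=\ell_n(g_\theta),\qquad
\ell_n(g):=\sum_{i=1}^n\Big(\varepsilon_ig(X_i)-\tfrac12g(X_i)^2\Big).
\]
The letters $c,C$ denote positive constants independent of $n$ and $\theta$,
and $n$ is always large.

If $k<k^0$, H-1 and Lemma~\ref{mom} below show that $\|g_\theta\|>0$ on the
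compact set $\Theta_k$. The uniform law of large numbers then gives
$\limsup\Lambda_n(k)/n<0$ almost surely. Since $\Lambda_n(k^0)\ge0$, H-4 rules
out underestimation. The assertions about $\hat k$ in Theorems~\ref{exact}
and~\ref{moment}(i) therefore follow from those about $\Lambda_n$. From now on
we fix $k\ge k^0$ and write $r=k-k^0$.

The first lemma controls cancellations of all orders between units. Newton
interpolation is used to compare mixing measures through their moments in
\cite{WY}. The pole argument follows \cite{F96}; see also
\cite[Lemma A.1]{BGMP}.

\begin{lemma}\label{mom}
Let $\mathcal V\subset\R\times(\R^d\setminus\{0\})$ be compact with
$\mathcal V\cap(-\mathcal V)=\emptyset$, let $\mu$ be a finite nonzero measure
on $\R^d$ with a density, and let $K\ge1$. For a signed measure
$\nu=\sum_{j=1}^Ka_j\delta_{u_j}$ with $u_j\in\mathcal V$, let
$\mathcal M(\nu)$ be the largest absolute value of its moments of order less
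than $K$. Then, uniformly in $\nu$ and $\beta\in\R$,
\[
c\,|a_1|\prod_{j=2}^K|u_1-u_j|\ \le\ \mathcal M(\nu)\ \le\
C\Big\|\beta+\int\psi_u\,d\nu(u)\Big\|_{L^2(\mu)} .
\]
\end{lemma}

\begin{proof}
For the first inequality, integrate the polynomial
$\prod_{j\ge2}\big((u-u_j)\cdot z_j\big)$, where $z_j$ is a unit vector along
$u_1-u_j$.

For the second, put $t_j=u_j\cdot\bar x$. Newton's interpolation formula gives
\begin{equation}\label{newton}
\int\psi_u(x)\,d\nu(u)=\sum_{l=0}^{K-1}\phi[t_1,\dots,t_{l+1}]
\int\prod_{j=1}^l\big((u-u_j)\cdot\bar x\big)\,d\nu(u).
\end{equation}
By the Hermite--Genocchi formula, $l!\,\phi[t_1,\dots,t_{l+1}]$ is the mean of
$\phi^{(l)}(u\cdot\bar x)$ under a probability measure, independent of $x$, on
the convex hull of $u_1,\dots,u_{l+1}$.

Suppose that the inequality fails along a sequence $(\beta_s,\nu_s)$. After
extraction the atoms converge. Grouping them by their distinct limits $v_i$,
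write $\nu_s=\sum_i\nu_{s,i}$, and normalize so that
$|\beta_s|+\sum_i\mathcal M(\nu_{s,i})=1$. Here each $\nu_{s,i}$ is written with
$K$ atoms, by repeating an atom with weight zero. The $L^2(\mu)$ norms then tend
to $0$. We may assume that $\beta_s\to\beta$ and that $\nu_{s,i}$ converges, on
polynomials of degree less than $K$, to a linear form $\Phi_i$. By
\eqref{newton} and Fatou's lemma,
\begin{equation}\label{indep}
\beta+\sum_i\sum_{l<K}P_{il}(x)\,\phi^{(l)}(v_i\cdot\bar x)=0
\qquad\mu\text{-a.e.},
\end{equation}
where $P_{il}(x)=\Phi_i\big(((u-v_i)\cdot\bar x)^l\big)/l!$. These polynomials
determine the $\Phi_i$, so $\beta$ and the $P_{il}$ are not all zero.

We show that no such relation exists. Some $P_{il}$ must be nonzero, and we
discard the indices $i$ whose polynomials all vanish. Choose $i$ such that the
$w$-component of $v_i$ has maximal norm, and then the largest $l$ with
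$P_{il}\neq0$. By analyticity, \eqref{indep} is an identity of meromorphic
functions on $\mathbb C^d$. For an odd prime $N$, consider the polar hyperplane
$\{v_i\cdot\bar z=\mathrm i\pi N/2\}$. It is a polar hyperplane for another
index $i'$ only if $v_{i'}=(j/N)v_i$ with $j$ odd. In that case $0<|j|<N$, by
maximality and because $v_{i'}\ne\pm v_i$. For each $i'$ this happens for at
most one prime. Moreover, $P_{il}$ vanishes identically on only finitely many
of these hyperplanes. For a suitable $N$, the left side of \eqref{indep} thus
has a pole of order $l+1$, a contradiction.
\end{proof}

The next two lemmas reduce the study of $\Lambda_n(k)$ to the geometry of the
functions $g_\theta$. Put
\[
\delta_n=n^{-1/2}\log n,\qquad
\mathcal G_n=\{g_\theta:\ \theta\in\Theta_k,\ \|g_\theta\|\le\delta_n\}.
\]

\begin{lemma}\label{upper}
Assume that $X$ has a moment of some positive order. Let $\gamma,\tau,D>0$.
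Suppose that for large $n$ there are at most $n^\gamma$ vector spaces of
functions, each of dimension at most $D$, with the following property. For
every $g\in\mathcal G_n$ there are a function $v_g$ in one of these spaces and
a set $E_g$ such that
\[
Q(E_g)+\|(g-v_g)1_{E_g^c}\|^2\le n^{-1-\tau}.
\]
Then $\limsup_n\Lambda_n(k)/\log n\le\gamma$ almost surely.
\end{lemma}

\begin{proof}
Let $n$ run through the powers of $2$; we treat all sample sizes $s\in[n,2n]$
together. For a suitable $C_0$, almost surely $\max_{i\le2n}|X_i|\le n^{C_0}$
eventually. The map $\theta\mapsto g_\theta(x)$ is $C(1+|x|)$-Lipschitz. Hence
there is a set $\mathcal A$ of at most $n^{C_1}$ functions $g_\theta$ that
approximates all of them within $1/n$ on $\{|x|\le n^{C_0}\}$. Almost surely,
$\Lambda_s(k)\le\max_{\mathcal A}\ell_s+O(1)$.

Fix $0<\tau'<\tau/2$. Consider the functions $g\in\mathcal A\cap\mathcal G_n$
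assigned to one of the spaces. Among their $v_g$, choose a basis $(v_{g_i})$ of
their span with determinant of maximal modulus. By Cramer's rule, every $v_g$
has coordinates in $[-1,1]$. Outside $E_*=\bigcup_iE_{g_i}$, each basis function
has norm at most $2\delta_n$. If the coordinates of $v_g$ and $v_{g'}$ differ by
at most $n^{-\tau'}$, then integrating separately on $E_*\cup E_g\cup E_{g'}$
and on its complement gives
\begin{equation}\label{close}
\|g-g'\|\le Cn^{-\tau'}\delta_n .
\end{equation}
So there is $\mathcal B\subset\mathcal A\cap\mathcal G_n$, of cardinality at
most $Cn^{\gamma+D\tau'}$, such that every $g\in\mathcal A\cap\mathcal G_n$
satisfies \eqref{close} with some $g'\in\mathcal B$.

For $z>0$, put
\[
\chi=\E e^{z(\ell_1(g)-\ell_1(g'))}
=\int\exp\Big(\frac{z^2}2(g-g')^2-\frac z2(g^2-g'^2)\Big)dQ .
\]
The maximal inequality for nonnegative martingales yields
\[
\Pp\Big(\max_{n\le s\le2n}\big(\ell_s(g)-\ell_s(g')\big)\ge y\Big)
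\le e^{-zy}\max(\chi^n,\chi^{2n}).
\]
We apply this three times.
\begin{itemize}
\item For $g\in\mathcal A\setminus\mathcal G_n$, take $g'=0$, $z=1/2$ and $y=0$.
Then $\chi\le1-c\delta_n^2$, and the bound is $e^{-c\log^2n}$.
\item For $g\in\mathcal B$, take $g'=0$, $z=1$ and
$y=(\gamma+(D+1)\tau')\log n$. Then $\chi=1$.
\item For $g\in\mathcal A\cap\mathcal G_n$ and its neighbour
$g'\in\mathcal B$, take $z=(C_1+1)/\tau'$ and $y=\tau'\log n$. By \eqref{close}
and boundedness, $\chi\le1+Cn^{-\tau'}\delta_n^2=1+o(1/n)$, and the bound is
$2n^{-C_1-1}$.
\end{itemize}
The sum of all these probabilities is $O(n^{-\tau'}+n^{-1})$, which is summable
over the powers of $2$. Thus
$\limsup\Lambda_s(k)/\log s\le\gamma+(D+2)\tau'$ almost surely. Let
$\tau'\to0$.
\end{proof}

For lower bounds we compare with a branching random walk, a standard device for
log-correlated fields (see \cite{BZ}). The branching is needed when $\alpha$ is
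an odd integer. By the correlation of $h$ and $h'$ we mean
$\int hh'\,dQ/(\|h\|\|h'\|)$.

\begin{lemma}\label{lower}
Fix integers $J\ge1$, $H\ge2$ and a number $\tau>0$. Let $n\to\infty$, possibly
along a subsequence, and let $N\to\infty$ with $\log N=O(\log n)$. Let
$h_{j,I}$, for $1\le j\le J$ and $I\in\{1,\dots,N\}^H$, be uniformly bounded
functions with $n\|h_{j,I}\|^2\ge n^\tau$. Assume, uniformly in the indices,
that:
\begin{enumerate}
\item[(a)] the correlation of $h_{j,I}$ and $h_{j',I'}$ is at most $o(1)$ if
$j\ne j'$, and at most $l/H+o(1)$ if $j=j'$ and $I,I'$ first differ at position
$l$;
\item[(b)] every $\sum_jz_jh_{j,I_j}$ with $\max_j|z_j|\le c$ equals $g_\theta$
for some $\theta\in\Theta_k$.
\end{enumerate}
Then $\Lambda_n(k)\ge\big(J(1-1/H)^2-o_P(1)\big)\log N^H$.
\end{lemma}

\begin{proof}
Put $h^*=h/(\sqrt n\|h\|)$, so that $|h^*|\le Cn^{-\tau/2}$. By Bernstein's
inequality and a union bound, the sums $\sum_ih^*(X_i)h'^*(X_i)$ are uniformly
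within $o_P(1)$ of the correlations. Condition on inputs for which this error
is $o(1)$. The variables $Z_{j,I}=\sum_i\varepsilon_ih^*_{j,I}(X_i)$ are then
centered Gaussian with variance $1+o(1)$.

Let $W_I=H^{-1/2}\sum_{l=1}^{H-1}\xi_{I_1\dots I_l}$, with independent standard
normal $\xi$. If $I,I'$ first differ at $l$, then
$\E(W_I-W_{I'})^2=2(1-l/H)$, which is zero or at least $2/H$. By (a),
$\E(Z_{j,I}-Z_{j,I'})^2\ge(1-o(1))\,\E(W_I-W_{I'})^2$. The Sudakov--Fernique
inequality \cite[Theorem 2.2.3]{AT} says that larger mean square increments
give a larger expected maximum. Choosing the largest $\xi$ at each successive
level, we obtain
\[
\E\max_IZ_{j,I}\ge(1-o(1))\,\E\max_IW_I\ge(1-o(1))\,z,\qquad
z=(1-1/H)\sqrt{2H\log N}.
\]
By Gaussian concentration the maximum has bounded variance, so it is at least
$(1-o_P(1))z$. Let it be attained at $I_j$. Since $zn^{-\tau/2}\to0$, the
function $g=z\sum_jh^*_{j,I_j}$ is admissible by (b), and
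$\ell_n(g)\ge(J-J/2-o_P(1))z^2$.
\end{proof}

We shall use one Taylor estimate twice. Write a unit as $u=(b,\lambda e)$ with
$\lambda=|w|$ and $|e|=1$, and call $e$ its direction. Let
$\tilde u=(\tilde b,\tilde\lambda\tilde e)$, where $|b-\tilde b|\le1/T$,
$|\lambda-\tilde\lambda|\le1/T$ and $T$ is large. At a point where
$|e\cdot x-\tilde e\cdot x|\le C/T$, the numbers $s=u\cdot\bar x$ and
$\tilde s=\tilde u\cdot\bar x$ satisfy $|s-\tilde s|\le C(1+|\tilde s|)/T$.
Since $|\phi^{(l)}(t)|\le C_le^{-2|t|}$ for $l\ge1$, we get at such a point
\begin{equation}\label{taylor}
\Big|\psi_u(x)-\sum_{l=0}^{D}\frac{(s-\tilde s)^l}{l!}\,
\phi^{(l)}(\tilde s)\Big|\le C_DT^{-D}.
\end{equation}
The sum belongs to the space $\mathcal T(\tilde u)$ spanned by the functions
$P(x)\phi^{(l)}(\tilde u\cdot\bar x)$ with $\deg P\le l\le D$. Below, $T$ is a
small fixed power of $n$, and we fix $D$ so that $T^D\ge n$. The dimension of
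$\mathcal T(\tilde u)$ is then bounded.

\paragraph{Upper bound in Theorem \ref{exact}.}
For large $s$, H-2 gives, uniformly in $u$ with $|w|\ge\eta/2$,
\begin{equation}\label{slab}
\int_{s<|x|\le2s}e^{-|u\cdot\bar x|}\,dQ\le Cs^{-\alpha-1}.
\end{equation}
The set where $|x|>s$ and $\sgn(e\cdot x)\ne\sgn(\tilde e\cdot x)$ has
probability at most $C|e-\tilde e|s^{-\alpha}$. Hence, if $u\in\pm U$ has
direction $e$ and $|e-\tilde e|\le1/s$, then
\begin{equation}\label{sign}
\big\|(\psi_u-\sgn(\tilde e\cdot x))1_{|x|>s}\big\|^2\le Cs^{-\alpha-1}.
\end{equation}

Put $K=k+k^0$, $\rho=n^{1/(\alpha+1)}$ and $T=\rho^{1/H}$, where $H>K$ is a
fixed integer. Write $g\in\mathcal G_n$ as
$\beta-\beta^0+\sum_{j=1}^Ka_j\psi_{u_j}$, with
$(a_{k+i},u_{k+i})=(-a_i^0,u_i^0)$. Indices $j\le k$ are called \emph{fitted},
and the others \emph{true}. Let $e_j$ be the direction of $u_j$. We compare
directions with the projective distance
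$\vartheta(e,f)=\min(|e-f|,|e+f|)$.

Let $R\in\{T,T^2,\dots,T^H\}$ and $e\in\{e_1,\dots,e_K\}$. The set
$G=\{i:\vartheta(e_i,e)\le1/R\}$ is called a \emph{group of range $R$ centered
at $e$} if no index satisfies $1/R<\vartheta(e_i,e)\le T/R$. These annuli are
disjoint, so for a given center, one of any $K$ consecutive values of $R$ gives
a group.

\smallskip\noindent\emph{Step 1: the moments of a group are small.}
Let $G$ be a group of range $R$ centered at $e$. Since $\phi$ is odd, we may
replace $(a_i,u_i)$ by $(-a_i,-u_i)$ and assume that $w_i\cdot e>0$ for
$i\in G$. Write $x=te+Ry$ with $y\in e^\perp\simeq\R^{d-1}$, and let $w_i^\perp$
be the projection of $w_i$ on $e^\perp$. Then
\[
u_i\cdot\bar x=u_i'\cdot(1,t,y),\qquad u_i'=(b_i,\ w_i\cdot e,\ Rw_i^\perp).
\]
For $i\in G$, the point $u_i'$ lies in the fixed convex set
$\mathcal V=[-B,B]\times[\eta/2,B]\times\{|v|\le B\}$. Put
$\nu_G=\sum_{i\in G}a_i\delta_{u_i'}$ and $g_G=\sum_{i\in G}a_i\psi_{u_i}$. For
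$i\notin G$ we have $|Rw_i^\perp|\ge\eta T/\sqrt2$.

By compactness, there are $c_0\in(0,1/2]$ and a finite set of unit vectors of
$\R^{d-1}$ with the following property: given at most $K$ unit vectors $z_i$,
some $y_0$ in the set satisfies $|z_i\cdot y_0|\ge2c_0$ for all $i$. Apply this
to the directions of the $w_i^\perp$, $i\notin G$. On the box
$\{|t|\le1,\ |y-y_0|\le c_0\}$, each $u_i\cdot\bar x$ with $i\notin G$ has
constant sign and modulus at least $cT$. On this box, therefore,
$g=g_G+\text{constant}+O(e^{-cT})$, while $dQ\ge cR^{-\alpha-1}dt\,dy$ by H-2.
Lemma~\ref{mom}, with $|G|$ atoms and Lebesgue measure on one of finitely many
boxes, gives
\begin{equation}\label{group}
\mathcal M(\nu_G)\le C\delta_nR^{(\alpha+1)/2}.
\end{equation}

\smallskip\noindent\emph{Step 2: beyond its range, a small group is a sign
function.}
Call $G$ \emph{small} if $|G|\le L-1$, and put $\zeta=\alpha+1-2(L-2)$. By the
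definition of $L$, we have $0<\zeta\le\alpha+1$. Apply \eqref{newton} to $\nu_G$
for a small group, with any $j\in G$ as the first node. The term of order $0$
is $A_G\psi_{u_j}$, where $|A_G|\le\mathcal M(\nu_G)$. The term of order $l$,
with $1\le l\le L-2$, is at most $C\mathcal M(\nu_G)$ times a mean of
$(1+|t|+|y|)^l|\phi^{(l)}(u\cdot\bar x)|$, where $u$ ranges over the convex hull
of the $u_i$, $i\in G$. For such $u$ we have $|t|\le C(1+|u\cdot\bar x|+|y|)$.
Also $|y|\le|x|/R$. For $|x|>R$, this gives
\[
(1+|t|+|y|)^l\,|\phi^{(l)}(u\cdot\bar x)|\le C(|x|/R)^le^{-|u\cdot\bar x|}.
\]
By \eqref{slab}, summed over dyadic shells, the square of the right side has
integral at most $CT^{-\zeta}R^{-\alpha-1}$ on $\{|x|>TR\}$. Now use Minkowski's
inequality, \eqref{sign} and \eqref{group}. For
$|\tilde e_j-e_j|\le1/(TR)$, we obtain
\begin{equation}\label{small}
\big\|(g_G-A_G\sgn(\tilde e_j\cdot x))1_{|x|>TR}\big\|^2
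\le C\delta_n^2T^{-\zeta}.
\end{equation}

\smallskip\noindent\emph{Step 3: the approximating space.}
Let $R_j$ be the least range of a small group containing $j$, and put
$R_j=\rho$ if there is no such group. If two groups $G,G'$ of ranges $R\le R'$
meet, then $G'\subset G$, because the members of $G'$ are within $3/R\le T/R$
of the center of $G$. Suppose that $G$ realizes $R_j$, that $i\in G$, and that
$G_i$ realizes $R_i$. Then $R_i\le R_j$, so $j\in G\subset G_i$, and hence
$R_i=R_j$ and $G_i=G$. The groups realizing the $R_j$ therefore partition the
indices that belong to a small group.

Round $b_j$ and $\lambda_j$ to multiples of $1/T$. Round $e_j$ to a nearest
point $\tilde e_j$ of a fixed maximal $1/(T^2R_j)$-separated subset of the
sphere. This defines $\tilde u_j$. Let $V$ be spanned by the constants and by
\[
\mathcal T(\tilde u_j)\,1_{|x|\le TR_j},\qquad
\sgn(\tilde e_j\cdot x)\,1_{|x|>TR_j},\qquad 1\le j\le K .
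\]
Split each $a_j\psi_{u_j}$ at $|x|=TR_j$. The inner parts are approximated by
\eqref{taylor}. The outer parts are approximated group by group using
\eqref{small}, and for the remaining indices using \eqref{sign} with $s=T\rho$.
The squared distance from $g$ to $V$ is thus at most $C\delta_n^2T^{-\zeta}$.
This is the accuracy required by Lemma~\ref{upper}, with $E_g=\emptyset$. It
remains to count the spaces $V$.

\smallskip\noindent\emph{Step 4: $k^0$ fitted units stay near the true
directions.}
For each projectively distinct true direction, take a group $G$ centered at it
with range between $\rho/T^K$ and $\rho/T$. These groups are disjoint. By
\eqref{group}, $\mathcal M(\nu_G)\le CT^{-(\alpha+1)/2}\log n\to0$. The true
atoms of $\nu_G$ have the form $(\pm b_i^0,|w_i^0|,0)$. They do not depend on
$n$, and they are distinct by H-1. If $G$ had fewer fitted indices than true
ones, some true atom would be at distance at least $c$ from all other atoms.
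This would contradict the first inequality of Lemma~\ref{mom}. We can therefore
mark $k^0$ fitted indices whose directions are within $T^K/\rho$ of a true
direction. Exactly $r$ fitted indices are unmarked.

\smallskip\noindent\emph{Step 5: counting.}
Put $\Delta_j=T^{K+1}/R_j$. Call $j$ \emph{free} if $e_j$ is at distance more
than $2\Delta_j$ from every true direction. In that case $R_j>T^{K+1}$, so there
is a group centered at $e_j$ with range between $R_j/T^K$ and $R_j/T$. By the
definition of $R_j$, it has at least $L$ members. Their directions lie in the
$\vartheta$-ball $B_j$ of center $e_j$ and radius $\Delta_j$. Since
$T^K/\rho\le\Delta_j$, they are all fitted and unmarked.

Go through the free indices in order of increasing $\Delta_j$, and select $j$
if $B_j$ misses the balls already selected. At most $\lfloor r/L\rfloor$ indices
are selected. Each of them has at most $C(T^2\rho)^{d-1}$ possible values of
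$\tilde e_j$. For any other $j$, the point $\tilde e_j$ is within $3\Delta_j$ of
a true direction or of some $\tilde e_i$ with $i$ selected. This leaves at most
$C(\Delta_jT^2R_j)^{d-1}=CT^{(K+3)(d-1)}$ values. Each pair
$(\tilde b_j,\tilde\lambda_j)$ has at most $CT^2$ values. The ranges $R_j$ and
the selected set have boundedly many values. The number of spaces is therefore
at most
\[
C\,T^{K(2+(K+3)(d-1))}\rho^{(d-1)\lfloor r/L\rfloor}=n^{\gamma(k)+O(1/H)+o(1)}.
\]
Apply Lemma~\ref{upper} and let $H\to\infty$.

\paragraph{Lower bound in Theorem \ref{exact}.}
Let $J=\lfloor r/L\rfloor$. Since $\Lambda_n(k)\ge0$, we may assume $J\ge1$. Fix
$\tau\in(0,1)$, and put $R=n^{(1-\tau)/(\alpha+1)}$ and $m=L-1$, so that
$2m\ge\alpha+1$. Write $u_1^0=(b,\lambda e^0)$. For each $e$ in a small cap
around $e^0$, choose a unit vector $e'\perp e$ and define $h_e$ by
\eqref{diff}. Its $L$ units belong to $U$. We have
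\begin{equation}\label{env}
|h_e(x)|\le C\min(1,|x|/R)^m
\exp\Big(-\frac{\lambda|e\cdot x|}{\max(1,|x|/R)}\Big).
\end{equation}
For $|x|\le R$, this follows from the formula
\begin{equation}\label{int}
h_e(x)=y^m\int_{[0,1]^m}\phi^{(m)}
\big(b+\lambda e\cdot x+y(z_1+\dots+z_m)\big)\,dz,\qquad y=e'\cdot x/R .
\end{equation}
For $|x|>R$, it is trivial unless $\lambda|e\cdot x|>2(B+m)|x|/R$. In that case
all arguments in \eqref{diff} have the same sign and modulus at least
$\lambda|e\cdot x|/2$, and the coefficients sum to zero.

Let $S(s)=\{s<|x|\le2s\}$ and $\mathcal E(s)=(s/R)^{2m}s^{-\alpha-1}$. By
\eqref{env}, a fixed ball contributes $O(R^{-2m})$ to $\|h_e\|^2$, and
$\int_{S(s)}h_e^2\,dQ\le C\mathcal E(s)$ for $C\le s\le R$. Substitute
$x=te+sv$, with $v\in e^\perp$, in \eqref{int}. By H-2 and dominated
convergence, uniformly in $e,e'$ and $\log R\le s\le R/\log R$,
\[
\frac1{\mathcal E(s)}\int_{S(s)}h_e^2\,dQ\longrightarrow
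\int_\R\phi^{(m)}(b+\lambda t)^2dt
\int_{v\in e^\perp,\ 1<|v|\le2}(e'\cdot v)^{2m}\,
\frac{\omega(v/|v|)}{|v|^{d+\alpha}}\,dv .
\]
The limit is bounded away from $0$ and $\infty$. Taking $s=R/\log R$ gives
$\|h_e\|^2\ge R^{-\alpha-1-o(1)}$, so $n\|h_e\|^2\ge n^{\tau/2}$. Moreover, for
fixed $a\in(0,1)$,
\begin{equation}\label{share}
\|h_e1_{|x|\le R^a}\|^2\le(a+o(1))\|h_e\|^2 .
\end{equation}
Indeed, if $2m>\alpha+1$, the left side is at most
$CR^{-\alpha-1-(1-a)(2m-\alpha-1)}$. If $2m=\alpha+1$, then $\mathcal E(s)$ does
not depend on $s$, and \eqref{share} follows by counting dyadic shells.

Now let $\vartheta=\vartheta(e,f)>0$. In the plane spanned by $e$ and $f$, the
coordinates $(e\cdot x,f\cdot x)$ have Jacobian at least $\vartheta/\sqrt2$. So
\eqref{env} gives, for large $s$,
\[
\int_{S(s)}|h_eh_f|\,dQ\le
\frac{C}{\vartheta}\min(1,s/R)^{2m}\max(1,s/R)^2\,s^{-\alpha-2}.
\]
Summing over dyadic shells, we get
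$\int_{|x|>R^a}|h_eh_f|\,dQ\le CR^{-\alpha-1-a}/\vartheta$. Suppose that
$\vartheta\ge cR^{-a'}$ with $0\le a'<1$. For each fixed $a\in(a',1)$, this
integral is $o(\|h_e\|\|h_f\|)$. By \eqref{share} and the Cauchy--Schwarz
inequality, the correlation of $h_e$ and $h_f$ is therefore at most $a'+o(1)$.

Take $J$ disjoint bi-Lipschitz copies of $[0,1]^{d-1}$ in the cap. Fix $H$, and
put $N_0=\lfloor R^{1/H}\rfloor$. In each copy, take the points whose
coordinates have the form $\sum_{l\le H}i_lN_0^{-l}$ with even digits
$0\le i_l<N_0$. They are indexed by words of length $H$ on
$N=\lceil N_0/2\rceil^{d-1}$ letters. Two words that first differ at position
$l$ give directions at distance at least $cR^{-l/H}$. Lemma~\ref{lower} applies,
since $JL\le r$, and $\log N^H\sim(d-1)\log R$. Hence
\[
\Lambda_n(k)\ge\big((1-1/H)^2(1-\tau)\gamma(k)-o_P(1)\big)\log n .
\]
Letting $H\to\infty$ and $\tau\to0$ completes the proof of
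Theorem~\ref{exact}.

\paragraph{Proof of Theorem \ref{moment}(i).}
Let $g_\theta\in\mathcal G_n$, and attach each fitted unit to a nearest true
unit. A unit not attached to $u_i^0$ is at distance at least $c$ from it.
Lemma~\ref{mom}, with $\mathcal V=U$ and $\mu=Q$, then shows that the product of
the distances $|u_j-u_i^0|$ over the units attached to $u_i^0$ is at most
$C\delta_n$. For such a unit, let $\Delta_j$ be the least power of $2$ that is
at least $\max(|u_j-u_i^0|,n^{-1/p})$. The product of these $\Delta_j$ is at
most $C\max(\delta_n,n^{-1/p})\le Cn^{-1/p}\log n$, because $p\ge2$. Put
\[
N_j=(n\Delta_j^p)^{1/(p+1)}\ge1,\qquad R_j=N_j/\Delta_j .
\]
Then
\begin{equation}\label{prodN}
\prod_{j=1}^kN_j\le n^{r/(p+1)+o(1)},\qquad
Q(|x|>R_j)\le CR_j^{-p}=CN_j/n .
\end{equation}
There are at most $(C\log n)^k$ choices for the attachments and the
$\Delta_j$. Fix one of them, and let $T=n^\tau$ with $0<\tau<1$.

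We use two classical facts \cite[Theorems 10.2.4 and 6.2.1]{Ma}. First, given a
probability measure and a class of sets of finite VC dimension, there is a set
of $C\epsilon^{-1}\log(1/\epsilon)$ points that meets every member of the class
of measure at least $\epsilon$. Second, $N$ polynomials of degree at most two in
$d-1$ variables have at most $CN^{d-1}$ sign patterns. By stereographic
projection, the same holds for $N$ affine functions on the unit sphere of
$\R^d$. For $d=1$ this last bound is trivial.

Consider the unit $j$. Its direction $e_j$ lies in a fixed ball of radius
$C\Delta_j$. Apply the first fact to $Q(\,\cdot\mid|x|>R_j)$, to symmetric
differences of two half-spaces, and to $\epsilon=1/(N_jT^4)$. This gives a set
$S_j$ of at most $N_jT^5$ points; take $S_j=\emptyset$ if $Q(|x|>R_j)=0$.
Consider the affine functions
\[
e\mapsto e\cdot x-i/T\qquad(x\in S_j,\ i\in\mathbb Z,\ |i|\le T^2),
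\]
together with those defining the hyperplanes of the coordinate grid of mesh
$1/(TR_j)$ that meet the ball. There are at most $CN_jT^7$ of them. For each
sign pattern realized by a unit vector in the ball, choose a representative.
There are at most $C(N_jT^7)^{d-1}$ representatives. Let $\tilde e_j$ be that of
$e_j$. Then $|e_j-\tilde e_j|\le C/(TR_j)$.

Let $E_j$ be the set of $x$ with $|x|>R_j$ such that, for some $|i|\le T^2$,
exactly one of $e_j\cdot x$ and $\tilde e_j\cdot x$ exceeds $i/T$. Each of these
symmetric differences misses $S_j$, so $Q(E_j)\le C/(nT^2)$ by \eqref{prodN}.
Define $\tilde u_j$ by also rounding $b_j$ and $\lambda_j$ to multiples of
$1/T$. Let $x\notin E_j$. If $|\tilde e_j\cdot x|\le T/2$, then
$|e_j\cdot x-\tilde e_j\cdot x|\le C/T$ and \eqref{taylor} applies. Otherwise
$e_j\cdot x$ and $\tilde e_j\cdot x$ have the same sign and modulus at least
$T/3$, so $|\psi_{u_j}(x)-\psi_{\tilde u_j}(x)|\le Ce^{-cT}$.

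Outside $\bigcup_jE_j$, the function $g_\theta$ is therefore uniformly within
$C/n$ of an element of the space spanned by $1$, $F_{\theta^0}$, the
$\psi_{\tilde u_j}$ and the
$\mathcal T(\tilde u_j)1_{|\tilde e_j\cdot x|\le T/2}$. By \eqref{prodN}, the
number of such spaces is at most $T^{k(2+7(d-1))}n^{(d-1)r/(p+1)+o(1)}$. Apply
Lemma~\ref{upper} and let $\tau\to0$.

\paragraph{Proof of Theorem \ref{moment}(ii).}
Write $u_1^0=(b,\lambda e)$, identify $e^\perp$ with $\R^{d-1}$, and fix
$\tau\in(0,1)$. Let $R_1=2$ and $R_{i+1}=\exp R_i$. Let $Q$ be the mixture that
gives weight $\pi_i=2^{-i-1}R_i^{-p}$ to the uniform law on
\[
\Pi_i=\{te+R_iy:\ |t|\le R_i^{1-\tau},\ y\in[1,2]^{d-1}\},
\]
and the remaining weight to the standard normal law. It has a positive density
and satisfies H-3. Put $R=R_i$, $W=R^{1-\tau}$ and $n=\lceil R^{p+1}\rceil$, and
let $i\to\infty$.

For $v\in e^\perp$ with $|v|\le CW$, the unit $(b,\lambda e+v/R)$ belongs to
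$U$. Denote its function by $\chi_v$, so that
$\chi_v(te+Ry)=\phi(b+\lambda t+v\cdot y)$. Fix an integer $m$ with
$2\tau m>p+2$, and let $\Gamma=W\cdot\{\lambda+1,\dots,\lambda+m\}^{d-1}$. Let
$(P_z)_{z\in\Gamma}$ be the Lagrange polynomials of this product grid. They are
uniformly bounded on $\{|v|\le W\}$, and they sum to $1$. With $f$ the first
basis vector of $e^\perp$, put
\[
\bar\chi_v=\chi_v-\sum_{z\in\Gamma}P_z(v)\chi_z,\qquad
h_v=\bar\chi_{v+f}-\bar\chi_v\qquad(|v|\le c_1W).
\]
Here $c_1\le1/2$ is so small that $|v\cdot y|\le\lambda W/2$ on $[1,2]^{d-1}$.

Interpolation on $\Gamma$ reproduces polynomials of degree less than $m$.
Taylor's formula in $v$ therefore gives $|h_v(x)|\le C(R^{-\tau}|x|)^m$. The
boxes before $\Pi_i$ lie in $\{|x|\le C\log R\}$, so these boxes and the normal
component contribute $o(1/n)$ to $\|h_v\|^2$. The later boxes have total weight
$o(1/n)$. On $\Pi_i$, we have $\chi_z=1+O(e^{-W})$ for all $z\in\Gamma$. Up to
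an error $O(e^{-W})$, the function $h_v$ there equals $\chi_{v+f}-\chi_v$, which
lies between two positive multiples of $e^{-2|\lambda t+v\cdot y|}$.
Consequently
\[
n\|h_v\|^2\asymp n\pi_i/W=R^{\tau-o(1)},
\]
and the correlation of $h_v$ and $h_{v'}$ is at most
\[
C\int_{[1,2]^{d-1}}e^{-|(v-v')\cdot y|}\,dy+o(1)\le\frac C{|v-v'|}+o(1).
\]
The points of $(\log R)\mathbb Z^{d-1}$ with $|v|\le c_1W$ thus give
$R^{(1-\tau)(d-1)-o(1)}$ asymptotically orthogonal functions. Any $J$ of them
use at most $2J+m^{d-1}$ units, since $\Gamma$ is common to all. Put
$M=k^0+2J+m^{d-1}$. Split the functions into $J$ families and apply
Lemma~\ref{lower} with $H$ arbitrarily large. Along our subsequence,
\[
\Lambda_n(M)\ge\Big(J(1-\tau)\frac{d-1}{p+1}-o_P(1)\Big)\log n,
\]
whereas $\Lambda_n(k^0)=o(\log n)$ almost surely by (i). Choose $\tau$ small,
and then $J$ large, so that $J(1-\tau)\frac{d-1}{p+1}>\kappa(2J+m^{d-1})$. The
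criterion then prefers $M$ to $k^0$ with probability tending to one along the
subsequence. \hfill$\blacksquare$

\medskip
Hypothesis H-2 covers the multivariate Student laws with $\alpha$ degrees of
freedom, with any location and any nonsingular scatter matrix. The critical
constant $\kappa^*$ is $(d-1)/4$ for Cauchy inputs and $(d-1)/40$ for
$\alpha=7$. The BIC corresponds to $\kappa=(d+2)/2$, so it is strongly
consistent under either H-2 or H-3.

The case $\alpha=7$ also shows that the range of penalties in \cite{R08} must be
restricted. This law has a positive density and six moments. The
identifiability and linear independence hypotheses of \cite{R08} hold, because
\eqref{indep} has no nontrivial solution. Yet for $M\ge k^0+5$, every
$o(\log n)$ penalty, such as $k\log\log n$, selects $k^0$ with probability
tending to zero. The second-order expansion used there does not control
functions like \eqref{diff}, in which signed output weights cancel all terms of
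order at most two.

Our results concern the transfer function $\tanh$. We have not closed the
factor two in Theorem~\ref{moment}, and Theorem~\ref{exact} does not decide the
case of equality in \eqref{pen}.

\end{document}
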